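# The Price of Not Peeking: Sample Complexity of Comparison-Based Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparison-based optimizers tune a model by asking only which of two candidates has the lower loss on a dataset. Their generalization bounds do not involve the number of parameters, which suggests that they can learn from few examples in high dimension. We determine when this is true for convex Lipschitz losses, where a method that sees loss values needs $O(1/\epsilon^2)$ examples in every dimension $d$. Every algorithm that makes $b$ comparisons on one dataset needs $\Omega(d/(\epsilon\log(db)))$ examples. A new sharpness-aware algorithm shows that this dependence on the budget is right: at fixed accuracy, under a moment condition on the gradient noise, the sample complexity is $\Theta(1+d/\log b)$. Without that condition, dimension-free learning is possible if and only if the budget is exponential in $d$. With an unlimited budget, the optimal error from $s$ examples under the moment condition is $\tilde\Theta(s^{-1/4})$ rather than $s^{-1/2}$. Comparing on two disjoint datasets removes these costs, up to a logarithm.

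## 1 Introduction

Labiad et al. [1] post-train language models with BBoxER, an evolutionary method that sees its data only through comparisons between models. A run with $b$ binary comparisons has at most $2^b$ outcomes, so its generalization gap on $s$ examples is $O(\sqrt{b/s})$, whatever the number of parameters.

This certifies runs that stop early. It does not say whether a comparison-based method can reach a nearly optimal model with a number of examples independent of the dimension. Nor does it say whether a larger budget really requires more data. We answer both questions for stochastic convex optimization, the basic setting in which good algorithms learn far below the sample size needed for uniform convergence.

The obstacle is that a comparison cannot distinguish a large improvement from a negligible one. A learner must therefore pursue both, and a negligible improvement can lead to a model that overfits. We show that such a trap leaves a trace: the sublevel sets of the empirical loss are thin in some directions. Finding those directions can cost $\exp(\Omega(d/s))$ comparisons.

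**Contributions.**

- **A lower bound for all comparison-based learners.** Learning requires $s\log(db)\gtrsim d/\epsilon$ (Theorem 1). With a polynomial budget, no such learner beats the worst empirical risk minimizer by more than logarithmic factors.
- **A matching algorithm.** At fixed accuracy and bounded noise ratio, $O(1+d/\log b)$ examples suffice (Theorem 2). A polynomial in this quantity suffices for every problem (Theorem 3). More comparisons therefore reduce the amount of data needed.
- **The limit of order information.** With an unlimited budget, the dimension-free sample complexity at bounded noise ratio is $\tilde\Theta(\epsilon^{-4})$ (Theorems 2 and 4).

## 2 Background and Related Work

**Generalization in convex learning.** Regularized empirical risk minimization (ERM) has excess risk $O(s^{-1/2})$ in every dimension [2]. The worst ERM needs $\tilde\Theta(d/\epsilon+1/\epsilon^2)$ examples [3, 4]. Burla and Livni [5] give a problem on which every sufficiently accurate ERM overfits. These lower bounds do not constrain a learner that regularizes or stops early. Full-batch first-order methods need $\Omega(\epsilon^{-4})$ queries to learn with a dimension-free sample size [6]. For comparisons, we show that the corresponding budget is exponential in $d$.

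Our lower bounds borrow three devices: penalties along nearly orthogonal vectors [3], a maximum over all datasets that links a dataset to a bad direction [5], and the standard hiding of random directions from an oracle algorithm.

**Comparison oracles.** Query complexity is well studied for a fixed objective [7, 8, 9, 10], and for comparisons between a decision and a fresh sample [11]. To our knowledge, the sample complexity of comparisons on a reused dataset had not been determined. Our search routine is a variant of the pyramid method of [7].

**Sharpness-aware minimization.** Minimizing the worst loss over a neighborhood was popularized in [12], and weight-dependent neighborhoods appear in [13]. With a fixed radius, a minimizer can overfit even for convex losses [14]. We show that a radius growing with the norm gives a generalization guarantee.

## 3 Methods: Learning from Comparisons

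### 3.1 The comparison model

**Notation.** Let $W$ be the closed unit ball of $\mathbb R^d$. A *problem* is a finitely supported distribution over convex 1-Lipschitz losses $f:W\to\mathbb R$. When needed, we extend each loss to a convex 1-Lipschitz function on $\mathbb R^d$. The true loss is $L=\mathbb Ef$, and the excess risk is $\mathcal E(w)=L(w)-\min_WL$. For a dataset $D$ of independent losses, write $\Phi_D=\sum_{f\in D}f$. The letters $c,C$ denote positive absolute constants.

**Definition 1.** An *$(s,b)$-learner* first chooses a size $t\le s$, possibly at random, and a dataset $D$ of that size is drawn. It then makes at most $b$ adaptive queries $(w,w')\in W^2$, each answered by the sign of $\Phi_D(w)-\Phi_D(w')$. Finally it outputs $\hat w\in W$. Its computation is unrestricted.

This covers the optimizers used in [1] whenever they rank models by average loss, since a ranking is a sequence of comparisons.

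Let $w^*$ minimize $L$. First-order optimality, as stated in [4], gives centered subgradients $a_f$ with
$$\mathbb Ea_f=0,\qquad f(w)-f(w^*)\ge\langle a_f,w-w^*\rangle\quad(w\in W).\tag{1}$$

**Definition 2.** A problem has *noise ratio at most $\kappa\ge1$* if (1) holds for some $w^*$ and $a$ with $\mathbb E|a|^2\le\kappa(\mathbb E|a|)^2$.

The condition says that the gradient noise is not carried by rare examples. It allows noise of any magnitude, including zero.

### 3.2 Sharpness-aware tuning

**Algorithm 1** (accuracy $\epsilon\le1/4$, budget $b\ge(2d/\epsilon)^C$).

1. Draw the dataset size. For Theorem 2 it is uniform on $\{0,\dots,s-1\}$. For Theorem 3 its law is given in Appendix D.
2. Put $k=\min\{d,\lfloor\frac14\log b\rfloor\}$ and split the coordinates into $\lceil d/k\rceil$ groups of size at most $k$. In each group, take a symmetric $\frac12$-net of the unit sphere with at most $2\cdot5^k$ points. Let $U$ be a uniformly random rotation of their union.
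3. Define
$$r(v)=\epsilon(1+|v|^2),\qquad V=\{v:|v|+r(v)\le1\},\qquad\Psi_D(v)=\max_{u\in U}\Phi_D(v+r(v)u).$$
4. Return a point within distance $\epsilon$ of $v_D$, the minimum-norm minimizer of $\Psi_D$ on $V$.

**Lemma 1.** Algorithm 1 can be implemented with at most $b$ comparisons.

The growing radius acts as a quadratic regularizer whose weight is set by the local sharpness of $\Phi_D$. The algorithm never needs to know this weight.

## 4 Theoretical analysis

All proofs are in the appendices. We also use the classical fact that any learner with $t$ examples has excess risk at least $c/\sqrt t$ on some problem [7]. That problem has losses $\pm w_1$ with a slightly biased sign, and noise ratio at most 2.

### 4.1 Overfitting under any budget

**Theorem 1 (Lower bound).** For every $(s,b)$-learner there is a problem on which
$$\mathbb E\,\mathcal E(\hat w)\ge c\min\Big\{1,\frac d{s\log(2db)}\Big\}.$$
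If $s\le cd/\log(2db)$, the problem can be taken to have noise ratio at most 2.

### 4.2 Trading comparisons for examples

Write $K=1+d/\log b$.

**Theorem 2 (Matching upper bound).** If $s\ge C\kappa^2K\epsilon^{-4}\log^2(\kappa/\epsilon)$, Algorithm 1 has $\mathbb E\,\mathcal E(\hat w)\le C\epsilon$ on every problem with noise ratio at most $\kappa$.

**Theorem 3 (Arbitrary noise).** If $s\ge(2K/\epsilon)^C$, Algorithm 1 has $\mathbb E\,\mathcal E(\hat w)\le C\epsilon$ on every problem.

Together with Theorem 1, these give the tradeoff between budget and data.

**Corollary 1.** Fix a sufficiently small accuracy $\epsilon$, and let $b\ge(2d/\epsilon)^C$.

1. For noise ratio at most 10, the sample complexity is $\Theta_\epsilon(1+d/\log b)$.
2. Over all problems, it stays bounded as $d\to\infty$ if and only if $\log b=\Omega(d)$.

### 4.3 Unlimited budgets

**Theorem 4 (Order information).** For every $s$ there is a dimension in which every $(s,\infty)$-learner has
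$$\mathbb E\,\mathcal E(\hat w)\ge c\,s^{-1/4}/\log^6(2s)$$
on some problem with noise ratio at most 10. This holds even if the learner is given the entire order that $\Phi_D$ induces on $W$.

Theorem 2 with $K=O(1)$ matches this bound up to logarithms.

### 4.4 Polynomial budgets

**Proposition 1.** A budget of $(2d/\epsilon)^C$ suffices for expected excess risk $C\epsilon$ with:

1. one dataset of size $C(d/\epsilon+\epsilon^{-2})\log(1/\epsilon)$;
2. two independent datasets of size $C\epsilon^{-2}\log(1/\epsilon)$, if comparisons can be made on each separately.

The table summarizes the resulting sample complexities.

| Access to the data | Budget | Examples needed |
|---|---|---|
| Loss values [2] | polynomial | $\Theta(\epsilon^{-2})$ |
| Comparisons on one dataset | polynomial | $\tilde\Theta(d/\epsilon+\epsilon^{-2})$ |
| Comparisons on one dataset, $\kappa\le10$, fixed $\epsilon$ | $b\ge\mathrm{poly}(d)$ | $\Theta(1+d/\log b)$ |
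| Comparisons on one dataset, $\kappa\le10$, worst $d$ | unlimited | $\tilde\Theta(\epsilon^{-4})$ |
| Comparisons on two datasets | polynomial | $\tilde\Theta(\epsilon^{-2})$ |

## 5 Conclusion

In the worst case, tuning by comparisons on a single dataset requires a number of examples that grows with the number of parameters, unless the budget is exponential. Keeping a second dataset for selection avoids this cost.

The results concern convex losses and comparisons of average loss. They do not cover majority votes of users, and they do not predict behavior on a particular language model. Theorems 2 and 3 use a random dataset size. It remains open whether the exact law $\Theta(1+d/\log b)$ holds at a fixed size or with unbounded noise ratio.

## Appendix A: Proof of Theorem 1

We construct two problems that give the same answers. In the first, the learner must move along a direction $y$. In the second, moving along $y$ overfits.

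Put $M=\lfloor c_0d/\log(2db)\rfloor$ for a small constant $c_0$. If $M=0$, the classical bound suffices. Otherwise set
$$N=100M^2,\qquad q=\min\{1,M/(10s)\},\qquad\delta=1/(500M^{3/2}),$$
$$G_{u,y}(w)=\max\{2-\langle y,w\rangle,\ 5-8\langle u,w\rangle\}.$$
In both problems an example is *active* with probability $q$, and otherwise has zero loss.

**The honest problem.** Draw independent $u,y\sim\mathcal N(0,I/d)$. Every active loss is $G_{u,y}/9$.

**The trap.** Let $T$ range over the nonempty subsets of $[N]$ of size at most $M$. Draw independent $\mathcal N(0,I/d)$ vectors $g_z$ for $z\in[N]$ and $y_T$ for each $T$. Define
$$u_T=|T|^{-1/2}\sum_{z\in T}g_z,\qquad P_T(w)=\frac{\langle u_T,w\rangle-1/8}{\sqrt{|T|}},\qquad F=\max\Big\{0,\max_T\big(P_T+\delta G_{u_T,y_T}\big)\Big\},$$
$$f_z(w)=\tfrac15\big(F(w)-\langle g_z,w\rangle\big)+\tfrac12\max\Big\{0,\max_{T\not\ni z}\langle y_T,w\rangle-\tfrac14\Big\}.$$
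An active loss is uniform on a list consisting of $f_1,\dots,f_N$ and $\sqrt N$ copies of the *balancing loss* $\frac15\langle\bar u,\cdot\rangle$, where $\bar u=N^{-1/2}\sum_zg_z$.

Call the draw typical if $u,y,\bar u$ and all $u_T,y_T$ have norms in $[0.99,1.01]$, and $|\langle u,y\rangle|\le0.01$. There are at most $N^M\le e^{Cc_0d}$ sets $T$, so for small $c_0$ the draw is typical with probability at least $0.99$. On an atypical draw use the zero problem. On a typical draw all losses are convex and 1-Lipschitz, and every $G_{u_T,y_T}$ takes values in $[0,14]$ on $W$.

In the honest problem, $G_{u,y}\le1.4$ at $(u+y)/|u+y|$. Hence
$$\langle y,w\rangle\le\tfrac12\ \Longrightarrow\ \mathcal E(w)\ge q/90.\tag{2}$$
In the trap, the linear terms cancel in expectation, $F\ge0$, and all losses vanish at 0. Hence, for every $T$,
$$\langle y_T,w\rangle>\tfrac12\ \Longrightarrow\ \mathcal E(w)\ge\frac q8\cdot\frac{N-M}{N+\sqrt N}\ge q/10.\tag{3}$$
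When $q=1$, both problems have noise ratio at most 2. The honest problem is deterministic. For the trap, use $w^*=0$ and the vectors $-g_z/5$ and $\bar u/5$ in (1).

**Quiet points.** Fix one of the sets, $S$, and put $m=|S|$ and $\beta=1/(64\sqrt M)$. For $w\in W$ let
$$n_z=\langle g_z-\mathbf 1_{z\in S}\,u_S/\sqrt m,\ w\rangle,$$
so that $\sum_{z\in S}n_z=0$. Call $w$ *quiet* if $|n_z|\le\beta$ for all $z$, and $\langle y_T,w\rangle\le1/4$ for all $T\ne S$.

*Claim.* On quiet points, $\sum_{z\in S}f_z$ is a strictly increasing function of $G=G_{u_S,y_S}$.

Take $T\ne S$ and write $k=|T|$, $i=|T\cap S|$ and $\Delta=2-i/k-i/m\ge1/M$. Then
$$kP_T=iP_S+\sum_{z\in T}n_z-\tfrac18\big(\sqrt k-i/\sqrt m\big).$$
The AM–GM inequality gives $\sqrt k-i/\sqrt m\ge\sqrt k\,\Delta/2$. Also
$$\Big|\sum_{z\in T}n_z\Big|\le\beta(k-i)+\beta\min\{i,m-i\}\le2\beta k\Delta.$$
Thus $P_T\le\max\{0,P_S\}-1/(32M^{3/2})$. This margin exceeds $14\delta$, so $F=\max\{0,P_S+\delta G\}$. The last term of $f_z$ vanishes for $z\in S$, and therefore
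$$\frac5m\sum_{z\in S}f_z+\frac1{8\sqrt m}=\max\{-P_S,\delta G\}=\max\Big\{\frac{G-4}{8\sqrt m},\ \delta G\Big\}.$$
For the last equality, $-P_S=(G-4)/(8\sqrt m)$ when $G=5-8\langle u_S,w\rangle$. Otherwise $G\le4$, and both quantities are nonpositive. The claim follows.

**Coupling the runs.** Except with probability $0.21$, the trap dataset has at most $M$ active examples, all distinct and none balancing. Condition on the learner's seed and on the indices drawn, and suppose they form a nonempty set $S$.

The pair $(u_S,y_S)$ has the law of $(u,y)$. Run the learner on the honest problem with this pair, the same seed and the same active positions. Its at most $2b$ query points depend only on $(u_S,y_S)$. That pair is independent of the vectors $g_z-\mathbf 1_{z\in S}u_S/\sqrt m$ and of the $y_T$ with $T\ne S$. So some query point fails to be quiet with probability at most
$$2b\big(2Ne^{-\beta^2d/2}+N^Me^{-d/32}\big)\le0.01,$$
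for small $c_0$. If all are quiet and the draw is typical, the claim shows that the two runs coincide.

Let $\pi$ be the probability that the honest run has an active example and $\langle y,\hat w\rangle>1/2$. With no active example, $\hat w$ is independent of $y$, and this inequality has probability at most $0.01$. By (2) and (3), the average excess risks of the two problems are at least $(0.98-\pi)q/90$ and $(\pi-1/4)q/10$. One of them is at least $cq$, and we fix a draw that attains it. ∎

## Appendix B: Implementation by Comparisons

### B.1 A search routine

**Lemma 2.** Let $V\subseteq W$ be a ball about 0 of radius at least $\delta$, and let $\Psi$ be convex on $V$. Order $\mathbb R^d$ by placing the points of $V$ first, ranked by $\Psi$ and then by norm, and the other points afterwards, ranked by norm. With $(2d/\delta)^C$ comparisons of values of $\Psi$, one can find $y\in V$ whose lower set $\{x:x\preceq y\}$ contains no ball of radius $\delta$.

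*Proof.* A point strictly between two distinct points is strictly better than the worse of them. So lower sets are convex, and each point lies on the boundary of its own lower set.

Put $\eta=\delta/(8\sqrt d)$. Given $x$, let $y$ be the worst of the points $x\pm\frac\delta4e_j$. For an orthonormal basis $(e'_j)$ of $(y-x)^\perp$, test the points
$$x+(1-\eta^2)(y-x)\pm\eta|y-x|e'_j.$$
If one is strictly worse than $y$, move $y$ there and repeat. Each move multiplies $|y-x|$ by at most $1-\eta^2/4$. No move enters the ball $B(x,\delta/(4\sqrt d))$, which lies in the initial lower set. So there are $O(\eta^{-2}\log 2d)$ moves.

At the end, let $\nu=(y-x)/|y-x|$, and let $g$ be a unit outer normal at $y$ to its lower set. That set contains $x$ and all the test points. Hence $\langle g,\nu\rangle\ge0$ and $|\langle g,e'_j\rangle|\le\eta$, which gives $|g-\nu|\le\delta/4$.

Start at $x=0$, repeat the update $x\leftarrow x-\frac\delta2\nu$ more than $4/\delta^2$ times, and return the best $y$ found. Suppose its lower set contains $B(m,\delta)$ with $m\in W$. Then $\langle g,y-m\rangle\ge\delta$ in every round. As long as $|x-m|\le1$, this gives $\langle\nu,x-m\rangle\ge\delta/2$, so $|x-m|^2$ falls by at least $\delta^2/4$ per round. That is impossible. In particular the lower set does not contain $V$, so $y\in V$ and its lower set lies in $W$. ∎

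### B.2 Proof of Lemma 1

Let $\rho=1/(2\sqrt{\lceil d/k\rceil})$, so that $\rho^2\asymp1/K$. The convex hull of each net contains the ball of radius $1/2$ in its subspace, and therefore $\operatorname{conv}U\supseteq\rho W$. Since $\log|U|\le Ck$, concentration on the sphere gives, for every fixed $a$,
$$\mathbb E_U\max_{u\in U}\langle a,u\rangle^2\le C\rho^2|a|^2.\tag{4}$$
Call $v+r(v)\operatorname{conv}U$ the *region* of $v$. By convexity, $\Psi_D(v)$ is the maximum of $\Phi_D$ on this region.

Apply Lemma 2 to $\Psi_D$ with $\delta=\rho\epsilon^3/8$. Each comparison of $\Psi_D$ costs at most $2|U|\le4d\sqrt b$ queries, so the budget suffices.

Suppose the output $v$ has $|v-v_D|>\epsilon$. Let $x$ be their midpoint and $\bar r$ the average of their radii, so $\bar r\ge r(x)+\epsilon^3/4$. For $|\xi|\le\delta$ we have $r(x+\xi)+|\xi|/\rho\le\bar r$. Thus $x+\xi\in V$, and its region lies in the Minkowski average of the two regions. It follows that
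$$\Psi_D(x+\xi)\le\tfrac12\big(\Psi_D(v)+\Psi_D(v_D)\big).$$
If the two values on the right are equal, then $|v_D|\le|v|$, and so $|x+\xi|\le|v|$. In either case $x+\xi\preceq v$, contradicting Lemma 2. ∎

### B.3 Proof of Proposition 1

Applied to a 1-Lipschitz function, Lemma 2 returns a $2\delta$-approximate minimizer on $V$. Part 1 then follows from [4]: at the stated sample size, with probability $1-\epsilon$, every $\epsilon$-approximate minimizer of the average empirical loss has excess risk at most $40\epsilon$.

For part 2, let $\hat L$ be the average loss on the first dataset, of size $s$. The minimizer $w^\circ$ of $\hat L+s^{-1/2}|\cdot|^2$ has expected excess risk $O(s^{-1/2})$ [2]. For each $R\in\{1/s,2/s,\dots,1\}$, find an $s^{-3/2}$-approximate minimizer $w_R$ of $\hat L$ on $RW$.

For the smallest $R\ge|w^\circ|$, the regularized objective at $w_R$ is within $3s^{-3/2}$ of its minimum. Strong convexity gives $|w_R-w^\circ|^2\le3/s$. Selecting the best $w_R$ on the second dataset costs $O(\sqrt{\log s/s})$ by Hoeffding's inequality. ∎

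## Appendix C: Proof of Theorem 2

### C.1 The implicit regularizer

Put $\tau=\epsilon\rho$, $c_D=\Psi_D(v_D)$ and $\Gamma_D=c_D-\min_W\Phi_D$. Then
$$\Phi_D\le\min_W\Phi_D+\Gamma_D\quad\text{on the region of }v_D,\text{ which contains }B(v_D,\tau).\tag{5}$$

Let $\mathcal C=\{(v,r):r\ge0,\ |v|+r\le1\}$. The function $\max_u\Phi_D(v+ru)$ is convex, and nondecreasing in $r\ge0$. So $\theta_D=(v_D,r(v_D))$ minimizes it on $\mathcal C$ subject to $1+|v|^2\le r/\epsilon$. This constraint is strictly feasible.

For a distribution $\pi$ on $U$, write $f^\pi(v,r)=\mathbb E_{u\sim\pi}f(v+ru)$. The KKT conditions give a multiplier $\Lambda_D\ge0$ and a distribution $\pi=\pi_D$ on the maximizing directions such that, on $\mathcal C$,
$$\Phi_D^\pi(v,r)+\Lambda_D\big(1+|v|^2-r/\epsilon\big)\ge c_D+\Lambda_D|v-v_D|^2,\tag{6}$$
with equality at $\theta_D$. Taking $r=0$ gives
$$\Gamma_D\le2\Lambda_D.\tag{7}$$
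Let $\bar u_D$ be the mean of $\pi_D$. All these choices are made as functions of $U$ and the unordered dataset, with $\Lambda_\emptyset=0$.

A subscript $t$ refers to the first $t$ examples, and $\gamma_t=|v_t-v_{t-1}|$. By exchangeability,
$$\mathbb EL(v_{t-1})=\mathbb Ef_t(v_{t-1})\le\mathbb E\Phi_t(v_t)/t+\mathbb E\gamma_t.$$
Also $\Phi_t(v_t)\le\Psi_t((1-2\epsilon)w^*)\le\Phi_t(w^*)+4\epsilon t$. Hence, if Algorithm 1 uses $T-1$ examples,
$$\mathbb E\,\mathcal E(\hat w)\le5\epsilon+\mathbb E\gamma_T.\tag{8}$$

### C.2 Deleting one example

**Lemma 3.** Let $D=(f_1,\dots,f_t)$, and let $\ell_i$ be affine with gradient $g_i$ and $\ell_i\le f_i$ on $W$. Suppose $\sum_i(f_i-\ell_i)\le A\Lambda_D$ on the region of $v_D$, where $A\ge1$. Then, with the convention $0/0=0$,
$$\frac1t\sum_i|v_D-v_{D-i}|\le\epsilon+\frac3t\sum_i\min\Big\{1,\frac{|g_i|}{\Lambda_D}\Big\}+\frac{CA}{\tau\sqrt t}.$$

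*Proof.* Drop the subscript $D$. Write $\theta=(v,r)$, $R_i=f_i-\ell_i$ and $\Delta_i=|v-v_{D-i}|$.

**Case $\Lambda>0$.** First-order optimality in (6) gives subgradients $G_i\in\partial f_i^\pi(\theta)$ whose sum $G$ satisfies
$$\langle G,\theta_{D-i}-\theta\rangle\ge\Lambda\Delta_i^2,\qquad\langle G,(0,r)\rangle\le2\Lambda.$$
Consequently
$$c_D-f_i^\pi(\theta)+\Lambda\Delta_i^2-\langle G_i,\theta_{D-i}-\theta\rangle\le\Phi_{D-i}^\pi(\theta_{D-i})\le c_{D-i}\le c_D-\min_uf_i(v+ru).$$
Write $G_i=(g_i+e_i,\ \langle g_i,\bar u\rangle+\nu_i)$, where $(e_i,\nu_i)\in\partial R_i^\pi(\theta)$. The two radii differ by at most $2\epsilon\Delta_i$, so
$$\Lambda\Delta_i^2\le\Delta_i\big(2|g_i|+|e_i|+2\epsilon|\nu_i|\big)+R_i^\pi(\theta)+4\epsilon|g_i|.$$
Solving this inequality gives
$$\Delta_i\le\epsilon+\frac{3|g_i|+|e_i|+2\epsilon|\nu_i|}\Lambda+\sqrt{R_i^\pi(\theta)/\Lambda}.\tag{9}$$

For $|\xi|\le\tau$, the subgradient inequality at $(v+\xi,0)$ gives
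$$\langle e_i,\xi\rangle-r\nu_i\le R_i(v+\xi).\tag{10}$$
Taking $\xi=0$ shows that the negative parts of the $r\nu_i$ sum to at most $A\Lambda$. With $\ell=\sum_i\ell_i$, we also have
$$\sum_ir\nu_i\le2\Lambda+\ell(v-r\bar u)-\ell(v)\le2\Lambda+\Gamma+A\Lambda.$$
Hence $\sum_ir|\nu_i|\le7A\Lambda$. By (10), every partial sum of the $e_i$ has norm at most $8A\Lambda/\tau$. Averaging over random signs gives $\sum_i|e_i|^2\le(16A\Lambda/\tau)^2$. Now average (9), using Cauchy–Schwarz and $\Delta_i\le2$.

**Case $\Lambda=0$.** On the region of $v$, all $R_i$ vanish and $\Phi$ is constant, so $\sum_i\ell_i$ is constant. Let $Z_l=\{w\in W:R_l(w)=0\}$, a convex set. Then $v$ is the minimum-norm point of $V$ whose region lies in every $Z_l$. If $g_i=0$, then $v_{D-i}$ has the same description with $Z_i$ omitted.

Suppose $m$ such indices have $\Delta_i>\alpha$. Let $(\bar v,\bar r)$ be the average of their midpoints $(\theta+\theta_{D-i})/2$. Then $|\bar v|<|v|$ and $\bar r\ge r(\bar v)+\epsilon\alpha^2/4$.

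Fix $l$, and replace $\theta_{D-l}$ by $\theta$ if it occurs in this average. The center and the radius each change by at most $1/m$, and the corresponding copy of $\operatorname{conv}U$ now lies in $Z_l$. If $m\ge8/(\tau\alpha^2)$, this copy contains the region of $\bar v$. That holds for every $l$, contradicting the minimality of $|v|$.

So $m<8/(\tau\alpha^2)$. Integrating over $\alpha$, the indices with $g_i=0$ contribute at most $C/\sqrt{\tau t}$ to the average. Each other index contributes at most $2/t$. ∎

### C.3 Averaging over the dataset size

Normalize $f(w^*)=0$, and take $a$ from Definition 2. Put
$$\sigma^2=\mathbb E|a|^2,\qquad\lambda_0=\tau\,\mathbb E|a|,\qquad A_t=\sum_{i\le t}a_i,\qquad N=\sigma\sqrt s,\qquad h=\tau\sqrt s.$$
The assumption on $s$ gives $h\ge4$ and $\kappa\log h/h\le C\epsilon$. Let $T$ be uniform on $\{1,\dots,s\}$. By (8), it suffices to prove $\mathbb E\gamma_T\le\epsilon+C\kappa\log h/h$. If $\sigma=0$, this follows from Lemma 3 with $\ell_i=0$ and $A=2$. Assume $\sigma>0$.

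**Step 1: the regularizer is rarely small.** For every $U$ and every $\lambda\ge\lambda_0$, we claim that
$$\sum_{t=0}^s\Pr[\Gamma_t\le\lambda]\le CN\lambda/\lambda_0^2.\tag{11}$$
Let $j=\lceil(6\lambda/\lambda_0)^2\rceil$. The terms with $t<j$ total at most $\sqrt{2js}$, which is within the bound because $N/\lambda_0\ge\sqrt s$.

For $t\ge j$, let $E_t=\{\Gamma_t\le\lambda\}$, $m_t=\min_W\Phi_t$ and $B=A_t-A_{t-j}$. By (1),
$$m_{t-j}\le\Phi_t(w)-\langle B,w-w^*\rangle\qquad(w\in W).$$
Let $x_t$ be $v_t$ on $E_t$, and a minimizer of $\Phi_t$ otherwise. On $E_t$ we optimize over the ball in (5), and off $E_t$ we take $w=x_t$. This gives
$$m_t-m_{t-j}\ge\langle B,x_t-w^*\rangle+\mathbf 1_{E_t}(\tau|B|-\lambda).$$

Condition on the unordered first $t$ examples, which determine $E_t$ and $x_t$. The conditional mean of $B$ is $jA_t/t$. The conditional mean of $|B|$ is a U-statistic of order $j$, so its variance is at most $(j/t)\mathbb E|B|^2=j^2\sigma^2/t$ [16]. Its mean is at least $\sqrt j\,\mathbb E|a|/3$, by symmetrization and the inequality $\mathbb E|\sum\pm a_i|\ge(\frac12\sum|a_i|^2)^{1/2}$ [15]. Therefore
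$$\mathbb E(m_t-m_{t-j})\ge\Pr(E_t)\,\lambda_0\sqrt j/6-2j\sigma/\sqrt t.$$
Since $-N\le\mathbb Em_t\le0$, the left sides sum to at most $jN$. This proves (11).

Put $p=N/(s\lambda_0)$, so $1/h\le p\le\sqrt\kappa/h$. By (7) and (11), $\Pr[\Lambda_{T-1}\le\lambda]\le Cp\lambda/\lambda_0$ for $\lambda\ge\lambda_0$. Integrating this bound up to $h\lambda_0$ gives, for every $U$,
$$\Pr[\Lambda_{T-1}\le\lambda_0]\le Cp,\qquad\mathbb E\frac1{\max\{\Lambda_{T-1},\lambda_0\}}\le\frac{Cp\log h}{\lambda_0}.\tag{12}$$

**Step 2: the movement telescopes.** Apply (6) for the first $t-1$ examples at the point $\theta_t$. With (1), this gives
$$c_{t-1}+\Lambda_{t-1}\gamma_t^2\le c_t-\langle a_t,\ v_t+r(v_t)\bar u_{t-1}-w^*\rangle.$$
Set $X_t=\langle a_t,v_t\rangle$, $Y_t=\langle a_t,r(v_{t-1})\bar u_{t-1}-w^*\rangle$ and $\alpha_t=\max_u\langle a_t,u\rangle$. Then
$$\Lambda_{t-1}\gamma_t^2\le c_t-c_{t-1}-X_t-Y_t+2\epsilon\alpha_t\gamma_t.\tag{13}$$
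The $Y_t$ are martingale differences. By exchangeability, the $X_t-\langle A_t,v_t\rangle/t$ are martingale differences in reverse time. Both have second moments at most $C\sigma^2$, and $\sum_t\mathbb E|A_t|/t\le2N$. Doob's inequality gives
$$\mathbb E\max_{n\le s}\Big|\sum_{t\le n}(X_t+Y_t)\Big|\le CN.$$

Let $t^*$ be the last $t\le s$ with $\Lambda_t\le N$. Then $c_{t^*}\le\Gamma_{t^*}\le2N$, while $c_0=0$.

If $\Lambda_{t-1}>\lambda_0$, the last term of (13) is at most $\frac12\Lambda_{t-1}\gamma_t^2+2\epsilon^2\alpha_t^2/\Lambda_{t-1}$. Otherwise it is at most $4\epsilon\alpha_t$. Given $U$, the variables $\alpha_t$ and $\Lambda_{t-1}$ are independent. Summing (13) up to $t^*$ and using (4) and (12), we obtain
$$\mathbb E\big[\Lambda_{T-1}\gamma_T^2\mathbf 1_{T\le t^*}\big]\le C\Big(\frac Ns+\frac{\tau^2\sigma^2p\log h}{\lambda_0}+\tau\sigma p\Big)\le C\kappa p\lambda_0\log h.$$
Cauchy–Schwarz and (12) now give
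$$\mathbb E[\gamma_T\mathbf 1_{T\le t^*}]\le C\sqrt\kappa\,p\log h\le C\kappa\log h/h.$$

**Step 3: large regularizers.** If $T>t^*$, then $\Lambda_T>N$. The latter event is symmetric in the first $T$ examples. On it, Lemma 3 applies with $\ell_i=\langle a_i,\cdot-w^*\rangle$ and $A=2+2|A_T|/N$. Hence
$$\mathbb E[\gamma_T\mathbf 1_{T>t^*}]\le\epsilon+3\sigma/N+C/h\le\epsilon+C/h.$$
Together with Step 2, this proves the theorem. ∎

## Appendix D: Proof of Theorem 3

Let $m=\lceil(\tau\epsilon)^{-2}\rceil$, $\eta=\tau/2$ and $H=32m/\eta^2$. Give each of $s$ examples an independent uniform label in $[m]$. Choose a uniform subset $I\subseteq[m]$, and let $D$ consist of the examples with labels in $I$. Algorithm 1 uses a size distributed as $\max\{|D|-1,0\}$. Except with probability $C/m$, we have $|I|\ge m/4$ and $|D|\ge s/8$.

At a minimizer of $\Phi_D$, choose tangents $\ell_i\le f_i$, with gradients $g_i$, such that $\sum_i\ell_i\ge\min_W\Phi_D$ on $W$. Make this choice without looking at the labels. By (5) and (7), Lemma 3 applies with $A=2$.

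Call $D$ *bad* if more than $\epsilon|D|$ indices have $|g_i|>\epsilon\Gamma_D$. By Lemma 3 and (8), it suffices to prove $\Pr[D\text{ is bad}]\le C\epsilon$.

Let $\phi_l$, $\bar\ell_l$ and $e_l$ be the sums of the $f_i$, $\ell_i$ and $g_i$ with label $l$. The last two are defined for $l\in I$ and depend on $I$. Call a nonempty $I$ *rigid* if $|e_l|>H\Gamma_D$ for all $l\in I$.

### D.1 Bad datasets are usually rigid

Condition on $U$, on $I$ with $|I|\ge m/4$, and on a bad $D$ with $|D|\ge s/8$. The labels within $D$ are independent and uniform on $I$.

Fix distinct $l,l'\in I$, and condition on which examples have a label in $\{l,l'\}$. Then $e_l$ is a constant plus $\frac12\sum\pm g_i$ over those examples, with independent signs. Except with probability $Cm/(\epsilon s)$, at least $\epsilon s/(8m)$ of them have $|g_i|>\epsilon\Gamma_D$.

Divide the latter into groups of size $\lceil(4H/\epsilon)^2\rceil$. By the Paley–Zygmund inequality, each group independently contributes a vector of norm greater than $H\Gamma_D$ with probability at least $3/16$.

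Kleitman's theorem [17] says that a random signed sum of $n$ vectors of norm greater than $R$ lies in a given ball of radius $R$ with probability at most $n^{-1/2}$. Apply it to the overall signs of these groups. For $s\ge Cm^3H^2/\epsilon^3$, which the theorem's hypothesis ensures, we get $\Pr[|e_l|\le H\Gamma_D]\le1/(2m)$. So $I$ is rigid with conditional probability at least $1/2$.

It remains to show that $\Pr_I[I\text{ is rigid}]\le C\epsilon$ for every fixed choice of examples, labels and $U$.

### D.2 An influence bound

The next argument adapts the influence bound for threshold functions used in [18].

Add a coordinate in which every $\phi_l$ is linear with a small slope $\delta>0$, and keep $W$ in the hyperplane where this coordinate is zero. No subgradient now vanishes. Define
$$\tilde\phi_l(x)=\min_{|\xi|\le\eta}\phi_l(x+\xi),\qquad\tilde\phi_J=\sum_{l\in J}\tilde\phi_l.$$
For each $J\subseteq[m]$, choose a minimizer $x_J$ of $\tilde\phi_J$ on $W$. Choose also subgradients $(b_l^J,\delta)\in\partial\tilde\phi_l(x_J)$, for $l\in J$, with $\langle\sum_lb_l^J,w-x_J\rangle\ge0$ on $W$. Let $n_l^J$ be their norms and $p_l^J$ their unit directions.

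By the subgradient rule for infimal convolutions, $n_l^Jp_l^J\in\partial\phi_l(x_J-\eta p_l^J)$. For $k\in J$, monotonicity of subgradients and the optimality of $x_J$ and $x_{J-k}$ then give
$$\frac\eta2\sum_{l\in J-k}n_l^J\,|p_l^J-p_l^{J-k}|^2\le n_k^J\langle p_k^J,\ x_{J-k}-x_J\rangle.\tag{14}$$

Let $\sigma_k=1$ if $k\in I$ and $\sigma_k=-1$ otherwise. Put
$$p_k=p_k^{I\cup k},\qquad\beta_k=\langle p_k,\ x_{I\setminus k}-x_{I\cup k}\rangle\ge0,\qquad Y=\sum_k\sigma_kp_k.$$
Since $p_k$ does not depend on $\sigma_k$, we have $\mathbb E\sum_k\beta_k=-2\mathbb E\langle Y,x_I\rangle\le2\mathbb E|Y|$. For the same reason,
$$\mathbb E|Y|^2=m+\mathbb E\sum_{k\ne l\in I}\langle p_l^I-p_l^{I-k},\ p_k^I-p_k^{I-l}\rangle\le m+\frac2\eta\,\mathbb E\sum_k\beta_k.$$
The last step uses AM–GM with weights $n_l^I/n_k^I$, followed by (14). Hence
$$\mathbb E|Y|+\mathbb E\sum_k\beta_k\le C(\sqrt m+1/\eta)\le C\sqrt m.\tag{15}$$

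### D.3 Rigid sets are rare

Let $I$ be rigid, and write $v=v_D$, $\Gamma=\Gamma_D$ and $e=\min_{l\in I}|e_l|$. Choose $\delta\le\eta e/8$ simultaneously for the finitely many rigid sets.

For $l\in I$, the function $\tilde\phi_l-\bar\ell_l+\eta|(e_l,\delta)|$ is nonnegative on $\mathbb R^d$. By (5), it is at most $\Gamma$ on $B(v,\eta)$. Also, $\sum_{l\in I}\bar\ell_l$ is at least $\min_W\Phi_D$ on $W$, and at most $\min_W\Phi_D+\Gamma$ on that ball. Thus
$$\tilde\phi_I\le\min_W\tilde\phi_I+2m\Gamma\quad\text{on }B(v,\eta).\tag{16}$$
For $J=I$ or $J=I\cup k$, the subgradient inequality on the ball gives
$$\eta|b_l^J-e_l|\le\Gamma+\langle b_l^J-e_l,\ x_J-v\rangle\qquad(l\in I).$$
Summing and using the optimality of $x_J$, we get
$$\eta\sum_{l\in I}|b_l^J-e_l|\le2m\Gamma+2|b_k^J|,\tag{17}$$
where the last term is absent if $J=I$.

Write $b_k=b_k^{I\cup k}$, and call $k$ *exceptional* if $|b_k|\le\eta e/8$. By (17), no $k\in I$ is exceptional. If $k\notin I$ is exceptional, (17) shows that $b_k$ is the unique shortest of the vectors chosen at $I\cup k$. Each set has at most one such index, so the expected number of exceptional indices, counted on rigid sets, is at most 1.

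Let $x'$ be the minimizer obtained by changing the membership of $k$ in $I$. For $w\in B(v,\eta)$,
$$\sigma_k\langle b_k,x'-w\rangle\ge-2m\Gamma.$$
Indeed, if $k\notin I$, optimality gives $\langle b_k,w-x'\rangle\ge\tilde\phi_I(x')-\tilde\phi_I(w)$, and (16) applies. If $k\in I$, then (16) gives
$$\tilde\phi_{I-k}(x_I)-\langle b_k,x'-x_I\rangle\le\tilde\phi_{I-k}(x')\le\tilde\phi_{I-k}(w)\le\tilde\phi_{I-k}(x_I)+2m\Gamma-\langle b_k,w-x_I\rangle.$$

For nonexceptional $k$ we have $\eta|b_k|\ge4m\Gamma$ and $|b_k|\ge\delta$. Optimizing over $w$ therefore yields
$$\beta_k\ge\eta/4+\sigma_k\langle p_k,v-x_I\rangle.$$
For exceptional $k$, the same inequality holds after adding 3 to the left side. Sum over $k$ and take expectations, using (15):
$$\frac{\eta m}4\Pr[I\text{ is rigid}]\le\mathbb E\sum_k\beta_k+2\mathbb E|Y|+3\le C\sqrt m.$$
So $\Pr[I\text{ is rigid}]\le C/(\tau\sqrt m)\le C\epsilon$. ∎

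## Appendix E: Proof of Theorem 4

Nothing can now be hidden from the learner. We therefore build a trap whose entire order is that of a single convex Lipschitz function.

If $s$ is bounded, or the learner chooses $t\le\sqrt s$ with probability at least $1/2$, the classical bound suffices. Otherwise there is an integer $n\in[\sqrt s/4,s]$ with $\Pr[2n<t\le4n]\ge c/\log s$. Put
$$p=\lceil\log n\rceil,\qquad\alpha=n^{-1/4},\qquad\beta=\alpha/(6p^{3/2}),\qquad N=10n^2.$$
Take $d$ large enough to contain the following construction for every $n\le s$. The losses ignore unused coordinates.

### E.1 The losses

Let $B\subseteq[N]$ contain each element independently with probability $\alpha^2$. A point is $w=(x,y)$, where $x\in\mathbb R^N$ and $y$ assigns to each $B$ a vector in a space with orthonormal basis $(\mathbf e_T)_{T\subseteq[N]}$. The norm of $y$ is given by $|y|^2=\mathbb E|y(B)|^2$.

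Let $\Pi_z$ project onto the basis vectors with $z\notin T$, and define the seminorm
$$h_z(y)=\mathbb E\big[\,|\Pi_zy(B)|\ \big|\ z\in B\big]\le|y|/\alpha.$$
Apply Bessel's inequality to $|y(B)|$ and the orthogonal variables $\mathbf 1_{z\in B}-\alpha^2$. This gives the first bound below, which implies the second for all $\omega\ge0$:
$$\sum_z(h_z(y)-|y|)_+^2\le|y|^2/\alpha^2,\qquad\sum_z\omega_zh_z(y)\le\big(\|\omega\|_1+\|\omega\|_2/\alpha\big)|y|.\tag{18}$$

From now on, $S$ and $T$ range over subsets of $[N]$ with sizes in $(n/2,n]$. Put
$$x_S=\frac{\sqrt n}{4p|S|}\mathbf 1_S,\qquad y_S(B)=(1-1/p)\,\mathbf e_{S\cap B},$$
$$\Omega(w)=\max_T\big(\beta^2|y-y_T|^2-|x-x_T|^2/p\big),\qquad Q_S=|x-x_S|^2+\Omega.$$
The point $w_S=(x_S,y_S)$ lies in $W$, and
$$\beta^2|y_S-y_T|^2\le2\alpha^2\beta^2|S\triangle T|\le|x_S-x_T|^2/p.$$
Hence $Q_S(w_S)=0$. Taking $T=S$ in the maximum gives
$$Q_S\ge(1-1/p)|x-x_S|^2+\beta^2|y-y_S|^2.\tag{19}$$

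Let $h_0=1+1/p$. Let $\varphi(h)=h^{p/2}$ on $[0,h_0]$, continued by its tangent, and put $\chi(h)=\varphi'(h_0)(h-h_0)_+$. Then $\psi=\varphi^2-\chi^2$ equals $h^p$ on $[0,h_0]$, continued by its tangent. Define
$$f_z=\frac{c\alpha}p\Big[\frac{p^2}{\sqrt n}\Big(|x|^2-\frac{\sqrt n}{2p}x_z+\Omega\Big)+\psi(h_z)+\frac2n\sum_{z'}\chi(h_{z'})^2\Big].$$
The three terms in brackets are convex. Their Lipschitz constants on $W$ are $O(p^2)$, $O(p/\alpha)$ and, by (18), $O(p^3/\sqrt n)$. So $f_z$ is 1-Lipschitz for small $c$.

Put $\Lambda=|S|p^2/\sqrt n\asymp p^2/\alpha^2$. The sum $\sum_{z\in S}f_z$ induces the same order as
$$X=Q_S+H+C_1\beta^2,$$
where $C_1$ is a large constant and
$$H=\frac1\Lambda\sum_zH_z,\qquad H_z=\mathbf 1_{z\in S}\,\varphi(h_z)^2+\Big(\frac{2|S|}n-\mathbf 1_{z\in S}\Big)\chi(h_z)^2.$$
The last coefficient lies in $[0,2]$, and $H(w_S)=0$.

### E.2 A convex function with the same order

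**Lemma 4.** There is an increasing function $\Theta$, with $\Theta'(\xi)\asymp1/(\xi+\sqrt\xi)$ on $[\beta^2,Cn]$, such that $G_S=\Theta(X)/(Cp)$ is convex and 1-Lipschitz on $W$.

*Proof.* Fix an interior point $w$, and call $z$ *saturated* if $h_z\ge h_0$ there. By (18), there are at most $2\Lambda$ saturated indices, and their contribution $H_{\rm sat}$ to $H$ is at most $C$. Also $Q_S\le C$ and $\beta^2\le X\le Cn$.

We construct a smooth local minorant $\underline X$ that equals $X$ at $w$. Replace the maximum in $\Omega$ by an active term $T$, and each $h_z$ by a supporting linear function. For saturated $z$, use the affine branches of $\varphi$ and $\chi$. Drop the terms of $H$ that vanish at $w$.

Say that a smooth convex function has *index* $R$ at $w$ if its gradient $g$ and Hessian $M$ there satisfy $gg^\top\preceq RM$. By Cauchy–Schwarz, indices add under sums. A $p$-th power of a positive affine function has index $p/(p-1)$ times its value, and a square has index twice its value.

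Since $T$ is active, $|x-x_T|^2\le|x-x_S|^2+4p\beta^2$. So the gradient $(g_x,g_y)$ of the minorant of $Q_S$ satisfies
$$|g_x|\le2(1+1/p)|x-x_S|+4\beta/\sqrt p,\qquad|g_y|\le4\beta^2.$$
Its Hessian is $2\operatorname{diag}\big((1-1/p)I,\ \beta^2I\big)$. By (19), it has index $(2+C/p)(Q_S+C_1\beta^2)$ once $C_1$ is large. Thus $\underline X$ has index $(1+C/p)(X+Q_S+C_1\beta^2+H_{\rm sat})$, which is at most $R(X)$ for
$$R(\xi)=(1+C/p)\min\{2\xi,\ \xi+C\}.$$

Define $\Theta'(\xi)=\exp\big(-\int_1^\xi du/R(u)\big)$. Since $p\ge\log n$, this has the stated order of magnitude. The Hessian of $\Theta(\underline X)$ at $w$ is positive semidefinite. A continuous function that is touched from below in this way at every interior point is convex, so $\Theta(X)$ is convex.

It remains to bound the gradient. Let $\omega_z$ be the derivative of $H_z$ with respect to $h_z$. We always have $\omega_z\le Cp\sqrt{H_z}$. For unsaturated $z\in S$, considering separately $h_z\ge e^{-2}$ and $h_z<e^{-2}$ gives $\omega_z\le Cp(H_z+n^{-2})$. For unsaturated $z\notin S$, $\omega_z=0$. Hence
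$$\|\omega\|_2\le Cp\sqrt{\Lambda H},\qquad\|\omega\|_1\le Cp\big(\Lambda H+\Lambda\sqrt H+1/n\big).$$
By (18), $|\nabla\underline X|\le Cp(X+\sqrt X)$. So $\Theta(X)$ has a subgradient of norm at most $Cp$ at every interior point. ∎

### E.3 The two problems

In the honest problem, every loss is $G_S$. By (19) and Lemma 4,
$$|y-y_S|>1/p\ \Longrightarrow\ \mathcal E(w)\ge c\beta/p^3.\tag{20}$$

In the trap with parameter $q\in[0.1,0.9]$, a loss is $f_z$ for a uniform $z$ with probability $q$, and zero otherwise. If $|y-y_S|\le1/p$, then (18) gives $\frac1N\sum_zh_z(y)\ge1-4/p$. By Jensen's inequality, the average of $\psi(h_z)$ is then at least $c$. The first term in the brackets defining $f_z$ has average $O(p^2/\sqrt n)$ in absolute value throughout $W$. Comparing with the origin gives
$$|y-y_S|\le1/p\ \Longrightarrow\ \mathcal E(w)\ge c\alpha/p.\tag{21}$$

The trap is invariant under permutations of $[N]$. By averaging, we can choose $w^*$ and $a$ in (1) so that $|a|$ takes one value on the losses $f_z$ and one on the zero loss. Each case has probability at least $1/10$, so the noise ratio is at most 10. The honest problem has no noise.

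Let $\nu$ be the law of a uniform subset of $[N]$ whose size is uniform in $(n/2,n]$. Draw $S\sim\nu$ for the honest problem, and draw $q$ uniformly for the trap. For $2n<t\le4n$ and $n/2<m\le n$, we have $m/t\in(1/8,1/2)$, and so
$$\int_{0.1}^{0.9}\binom tmq^m(1-q)^{t-m}\,dq\ge c/n.$$
Also, $m$ uniform indices are distinct with probability at least $0.95$. So, given such a $t$, the nonzero losses of the trap are exactly $(f_z)_{z\in S}$ with probability at least $c\,\nu(S)$.

In that event the learner sees the same order as in the honest problem for $S$, and its output has the same law. Every output satisfies the premise of (20) or of (21). The two average excess risks therefore sum to at least
$$\frac c{\log s}\cdot\frac\beta{p^3}\ge\frac{c\,s^{-1/4}}{\log^6(2s)}.$$
Fixing a suitable $S$ or $q$ completes the proof. ∎
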